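# A Nested Bisection Method with Asymptotically Polylogarithmic Cost for Minimizing Tame Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suitable cutting plane methods minimize a convex function to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations. We show that a polylogarithmic bound survives when convexity is replaced by tameness, with no growth or regularity condition at the solution. We construct a single deterministic descent method that uses only function values. If $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous, attains its minimum and is definable in any o-minimal structure, the method comes within $\varepsilon$ of the global minimum value after $O(\log^{n+1}(1/\varepsilon))$ evaluations. The exponent is $n$ if that value is given. The same bounds hold under tame Lipschitz constraints, with feasibility up to $\varepsilon$. The constants depend on the problem, so the results are asymptotic. The main tool is a bisection rule whose answer is unaffected by features too thin to be detected, and which can therefore be nested without destroying tameness. We also prove that no deterministic method attains an exponent below one on this class.

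**Keywords:** Nondifferentiable programming, nonconvex problems, o-minimal structures, bisection, rate of convergence.

## 1 Introduction

We study how fast a black-box method can solve the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}$$

where $f$ is locally Lipschitz continuous and may be nonconvex and nonsmooth. Our starting point is the method of Karmitsa, Tanaka Filho and Herskovits [13], which carries cutting planes over to nonconvex functions by working in the epigraph. We use the same reformulation and allow one more Lipschitz constraint:

$$\begin{cases}\text{minimize} & z\\ \text{subject to} & f(x)\le z,\quad h(x)\le 0.\end{cases}\tag{EP}$$

Problem (P) is the case $h\equiv0$. We denote the optimal value by $f^*$.

The analysis in [13] concerns stationarity of accumulation points and gives no rate. Yet the rate is a main attraction of cutting planes. On convex functions, the center of gravity method needs $O(\log(1/\varepsilon))$ evaluations, however degenerate the minimum is [17]. Lipschitz continuity alone allows nothing comparable, since global minimization then has worst-case cost of order $\varepsilon^{-n}$ [17]. For approximate stationarity in the sense of Goldstein, the randomized cutting plane method of [5] has a cost polynomial in $1/\varepsilon$, and deterministic methods have a worst-case cost exponential in the dimension [7, 14].

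Most nonsmooth functions met in applications are *tame*, that is, definable in an o-minimal structure [12]. For such functions, the standard rates depend on a Łojasiewicz exponent and become sublinear when it exceeds $1/2$ [1]. See [4] for rates of the subgradient method on semialgebraic functions. In a general o-minimal structure there need not be any such exponent.

The closest earlier work obtains fast rates from conditions at the solution. Davis and Jiang [6] prove a local polylogarithmic bound under quadratic growth and a smooth substructure. These conditions hold for almost every linear perturbation of a semialgebraic function. Charisopoulos and Davis [3] obtain superlinear convergence at sharp minima when $f^*$ is known. Gebken and Ulbrich [10] obtain superlinear convergence of serious steps for lower-$C^2$ functions with polynomial growth, using higher derivatives. Singular solutions of analytic systems can be computed from power series [16], but tame functions need not have such expansions.

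We prove that tameness suffices. Suppose that $f$ and $h$ are Lipschitz continuous and tame near one global solution. Then our method finds a point with

$$f(x)\le f^*+\varepsilon,\qquad h(x)\le\varepsilon$$

within $C\log^{n+1}(1/\varepsilon)$ evaluations, or within $C\log^n(1/\varepsilon)$ evaluations if $f^*$ is known (Theorem 4.9). Solutions may be nonisolated, the minimum may be flatter than every power, and no constraint qualification is needed. The method is not told the o-minimal structure. The constant $C$ depends on the problem and can be enormous, so this is a result on attainable rates and not a practical solver.

The method nests one-dimensional searches, which is an old device [20]. The difficulty is that the inner searches cannot be expected to find global minima. Even arbitrarily near a solution, a slice of $f$ may have several valleys, some too thin to detect. Ordinary bisection ends in one of them, but its choice depends on where the trial points happen to fall. The function passed to the next level is then no longer tame.

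We replace bisection by a rule that selects a *canonical* sign change. This point depends definably on the slice, it is exactly the same with or without the undetected valleys, and it is found with logarithmically many evaluations. The rule comes from a coarsening model of statistical physics [2]. We also borrow the use of generic thresholds to stabilize an output, as in reproducible learning [11], and Levin's time sharing [15].

Section 2 recalls o-minimality and coarsening. Section 3 describes the method and Section 4 proves its rate. Section 5 gives a lower bound, and Section 6 concludes.

## 2 Background

### 2.1 Preliminaries

We use the maximum norm on $\mathbb R^m$ and write $\operatorname{meas}$ for Lebesgue measure.

**Definition 2.1.** An *o-minimal structure* is a sequence of Boolean algebras $\mathcal O_m$ of subsets of $\mathbb R^m$ that contains the semialgebraic sets and is closed under Cartesian products and coordinate projections, and in which $\mathcal O_1$ consists of the finite unions of points and intervals. Its sets are called *definable*. A map is definable if its graph is. A family of sets or maps is definable if it is so jointly with its parameter.

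Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. We use the following standard facts [8, 9].

* **(O1)** Sets and maps described by first-order formulas in definable ones are definable. This applies to derivatives and one-sided limits.
* **(O2)** A definable function on an interval is $C^1$ outside a finite set and has one-sided limits in $[-\infty,\infty]$.
* **(O3)** The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. Hence the measure of a bounded member is a definable function of the parameter.
* **(O4)** A definable set is a Borel set. It either has nonempty interior or is null and nowhere dense.

### 2.2 Coarsening

A *configuration* is a finite set $Y\subset[0,1]$ with an odd number of points. Its *pattern* $\chi_Y:\mathbb R\setminus Y\to\{-1,1\}$ equals $-1$ to the left of $Y$ and changes sign at each point of $Y$. For two configurations, put

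$$D(Y,Y')=\operatorname{meas}\{\chi_Y\ne\chi_{Y'}\}.$$

For $w\in[0,1]$, the *weight* of a pair $y<y'$ is $\int_y^{y'}(1+wt)\,dt$. It lies between $y'-y$ and $2(y'-y)$.

**Definition 2.2.** Delete from $Y$ the pair of consecutive points of least weight, taking the leftmost such pair in case of a tie. Repeat until one point remains. This point is the *survivor* $\kappa_w(Y)$.

For $w=0$, this is the rule of [2] in which the shortest domain is absorbed by its neighbors. On configurations with a bounded number of points, $\kappa_w(Y)$ is a semialgebraic function of $w$ and the points.

## 3 Method

The violation of the constraints of (EP) at level $z$ is

$$H_z(x)=\max\{f(x)-z,\ h(x),\ 0\}.$$

The zeros of $H_{f^*}$ are the solutions, and $H_z$ is positive for $z<f^*$. We first describe an ideal way of looking for a zero of a nonnegative function, and then its implementation.

Fix an o-minimal structure. A function $F:[0,1]^m\to[0,\infty)$ is *admissible* if it is definable and $1$-Lipschitz. An *admissible family* is a definable family of such functions. Let $\Theta_0$ be a one-point probability space and put

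$$\Theta_m=[0,1]^2\times\Theta_{m-1}\times\Theta_{m-1}.$$

**Definition 3.1.** The *canonical point* $P_m(F,\theta)\in[0,1]^m$ of an admissible function is defined recursively. For $m=0$ it is the only point of $[0,1]^0$. For $m\ge1$ and $\theta=(v,w,\theta',\theta'')\in\Theta_m$, form the *reduced function*

$$g(b)=F\big(b,P_{m-1}(F(b,\cdot),\theta')\big),\qquad b\in[0,1].\tag{1}$$

Put $\chi(b)=-1$ if $b<0$, or if $0<b<1$ and $g'(b)$ exists and satisfies $g'(b)<v\,g(b)$. Put $\chi(b)=1$ otherwise. Let $Y$ be the set of points at which the one-sided limits of $\chi$ differ. Then

$$b^\circ=\kappa_w(Y),\qquad P_m(F,\theta)=\big(b^\circ,P_{m-1}(F(b^\circ,\cdot),\theta'')\big).\tag{2}$$

In an admissible family, induction with (O1) and (O3) shows that $Y$ is a configuration of bounded size, and that $P_m$ is definable jointly in $\theta$ and the parameter of the family.

The parameter $v$ removes the ambiguity of plateaus at positive values, and $w$ removes ties in the coarsening. Since $b^\circ$ may be a discontinuity of $g$, formula (2) uses a new parameter $\theta''$.

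In the procedures below, all tolerances are powers of $1/2$. The first procedure computes a survivor from signs that it requests one at a time.

**Procedure 3.2.** $\mathrm{Locate}(K,\varepsilon,w)$.

*Step 0: (Initialization.)* Set $\delta=\varepsilon^{16^K+1}$, $N=1/\delta$ and $\beta=2^{-K-4}$. The grid point $i\delta$ carries a sign $\sigma_i$, where $\sigma_0=-1$ and $\sigma_N=1$. Start with the partition consisting of $[0,1]$ alone.

*Step 1: (Known changes.)* Let $X$ be the set of midpoints of those intervals of the partition that have length $\delta$ and different signs at their ends.

*Step 2: (Refinement.)* Look for the leftmost interval $J$ of the partition with $|J|>\delta$ that has different signs at its ends or satisfies $|J|>\beta\operatorname{dist}(J,X)$. Here $\operatorname{dist}(J,\emptyset)=\infty$. If there is none, return $\kappa_w(X)$. Otherwise bisect $J$, request the sign at its midpoint and go to Step 1.

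If more than $K2^{K+6}\log_2N$ signs would be needed, the procedure stops and returns $0$.

The second procedure follows Definition 3.1, but it can be applied to any function. It uses positive integers $K_1,\dots,K_m$ and the exponents

$$e_0=1,\qquad e_m=5(16^{K_m}+1)(2e_{m-1}+1)e_{m-1}.$$

**Procedure 3.3.** $\mathrm{Search}_m(F,\theta,\varepsilon)$.

*Step 0: (Initialization.)* If $m=0$, return the only point. Otherwise write $\theta=(v,w,\theta',\theta'')$ and set

$$\tau=\varepsilon^{2e_{m-1}+1},\qquad \delta=\tau^{16^{K_m}+1},\qquad \eta=\delta^5.\tag{3}$$

Thus $\varepsilon^{e_m}=\eta^{e_{m-1}}$.

*Step 1: (First coordinate.)* Compute $\hat b=\mathrm{Locate}(K_m,\tau,w)$. When $\sigma_i$ is requested, evaluate

$$G_j=F\big(j\delta,\mathrm{Search}_{m-1}(F(j\delta,\cdot),\theta',\eta)\big),\qquad j=i,\,i+1.$$

Answer $-1$ if $G_{i+1}<e^{v\delta}G_i$, and $1$ otherwise.

*Step 2: (Other coordinates.)* Return $\big(\hat b,\mathrm{Search}_{m-1}(F(\hat b,\cdot),\theta'',\varepsilon^2)\big)$.

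Because of the stopping rule in Locate, induction shows that $\mathrm{Search}_m$ always makes $O(\log^m(1/\varepsilon))$ evaluations. The constant depends only on $K_1,\dots,K_m$.

**Procedure 3.4.** Execution of a plan.

*Data:* A *plan* consists of $m\in\{0,\dots,n\}$, an affine map $A:\mathbb R^m\to\mathbb R^n$ with rational coefficients, positive integers $\Lambda,K_0,\dots,K_m$, a rational $\theta\in\Theta_m$, and rational numbers $z_0$ and $\lambda\in(0,1]$. Write $F_z=\Lambda^{-1}H_z\circ A$, restricted to $[0,1]^m$.

*Step 0: (Initialization.)* Set $\varepsilon=1/2$.

*Step 1: (Level finding.)* If $f^*$ is known, set $\hat z=f^*$. Otherwise set

$$\hat z=z_0+\lambda\,\mathrm{Locate}(K_0,\varepsilon^{e_m},0).$$

Let $\delta$ be the mesh of this call and put $z_j=z_0+j\lambda\delta$. When $\sigma_i$ is requested, evaluate

$$G_j=F_{z_j}\big(\mathrm{Search}_m(F_{z_j},\theta,\delta^5)\big),\qquad j=i,\,i+1.$$

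Answer $-1$ if $G_{i+1}<G_i$ and all function values met in these two computations exceed $\delta^2$. Otherwise answer $1$.

*Step 2: (Point finding.)* Evaluate $F_{\hat z}$ at $\mathrm{Search}_m(F_{\hat z},\theta,\varepsilon)$.

*Step 3: (Next round.)* Replace $\varepsilon$ by $\varepsilon^2$ and go to Step 1.

A *trial point* is a point at which $f$ and $h$ are evaluated. Each round has at least one and at most $O(\log^{m+1}(1/\varepsilon))$ trial points, or $O(\log^m(1/\varepsilon))$ if $f^*$ is known.

**Algorithm 3.5.**

*Step 0: (Initialization.)* Enumerate the countably many plans as $\pi_1,\pi_2,\dots$. Choose $x^0\in\mathbb R^n$ and set $k=1$.

*Step 1: (Trial point.)* Let $2^{j-1}$ be the largest power of two dividing $k$. Continue the execution of $\pi_j$ until it has evaluated one more trial point $y^k$.

*Step 2: (Serious or null step.)* For problem (P), set $x^k=y^k$ if $f(y^k)<f(x^{k-1})$, and $x^k=x^{k-1}$ otherwise. Increase $k$ by one and go to Step 1.

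**Remark 3.1.** The algorithm needs no information about the problem besides function values. It has no stopping test, since finitely many values cannot exclude a deeper valley elsewhere. For the same reason, the constant in its rate must depend on the problem.

## 4 Convergence Analysis

We first prove that Locate computes the survivor even though it may miss sign changes. It follows that Search computes the canonical point for most parameters. We then show that, in a suitable box, the canonical point is an isolated zero. Together, these facts give a successful plan. We assume the following.

**Assumption 4.1.** Problem (EP) has a solution $(x^*,f^*)$.

**Assumption 4.2.** On some open box $\Omega$ containing $x^*$, the functions $f$ and $h$ are Lipschitz continuous and definable in a common o-minimal structure.

A nonempty set $Z$ of an even number of consecutive points of a configuration $Y$ is called *isolated* if $2\operatorname{diam}Z<\operatorname{dist}(Z,Y\setminus Z)$.

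**Lemma 4.1.** *If $Z$ is isolated in $Y$, then $\kappa_w(Y)=\kappa_w(Y\setminus Z)$.*

*Proof.* We use induction on the size of $Y$. Every pair inside $Z$ is strictly lighter than every pair joining $Z$ to its complement. Hence the first deleted pair lies inside $Z$ or outside $Z$.

In the first case, the rest of $Z$ is empty or isolated, and induction applies. In the second case, the deleted pair is no heavier than a pair inside $Z$. It is therefore strictly lighter than the consecutive pair of $Y\setminus Z$ that spans $Z$, if there is one. All other consecutive pairs of $Y\setminus Z$ are consecutive in $Y$. So the same pair is deleted first from $Y\setminus Z$. The set $Z$ remains isolated, and induction applies again. □

**Lemma 4.2.** *Suppose that Locate receives its answers from a sequence $\sigma$ whose configuration*

$$Y(\sigma)=\{(i+\tfrac12)\delta\mid\sigma_i\ne\sigma_{i+1}\}$$

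*has at most $K$ points. Then it returns exactly $\kappa_w(Y(\sigma))$.*

*Proof.* We always have $X\subset Y(\sigma)$. Every bisected interval $J$ therefore has distance less than $|J|/\beta$ from $Y(\sigma)$. For each of the $\log_2N$ possible lengths there are at most $K(2/\beta+2)\le K2^{K+6}$ such intervals. So the procedure is not stopped early.

In the final partition, all intervals with different end signs have length $\delta$, so $X$ is a configuration. Each interval $J$ contains an even number of points of $Y(\sigma)\setminus X$. If it contains any, we call their set a *packet*. In that case $|J|\le\beta\operatorname{dist}(J,X)$.

By Lemma 4.1, it suffices to prove the following: a configuration consisting of $X$ and at least one packet contains an isolated union of packets. All packets can then be removed successively without changing the survivor.

Start with a packet $Z$, choose $y_0\in Z$ and put $R=\operatorname{dist}(y_0,X)$. Then $\operatorname{diam}Z\le\beta R$. We enlarge $Z$ by adjacent packets so that, after $j$ enlargements,

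$$\operatorname{diam}Z\le2\cdot4^j\beta R.$$

Necessarily $j<K/2$. If $Z$ is not isolated, its nearest outside point $y$ satisfies

$$|y-y_0|\le3\operatorname{diam}Z\le6\cdot2^K\beta R<R.$$

Thus $y\notin X$ and $\operatorname{dist}(y,X)\le2R$. The packet of $y$ has diameter at most $2\beta R$. Adding it gives diameter at most $3\operatorname{diam}Z+2\beta R\le2\cdot4^{j+1}\beta R$. Since there are finitely many packets, the process ends with an isolated set. □

**Lemma 4.3.** *Let $Y$ be a configuration with at most $K$ points and let $0<\varepsilon\le(256K^6)^{-1}$. There is a set $W(Y,\varepsilon)\subset[0,1]$ of measure at most $\varepsilon$ such that*

$$|\kappa_w(Y)-\kappa_w(Y')|\le\varepsilon$$

*whenever $w\notin W(Y,\varepsilon)$, the configuration $Y'$ has at most $K$ points, and $D(Y,Y')\le\varepsilon^{16^K}$. For fixed $K$, these sets form a semialgebraic family. If $Y$ is a single point, then $W(Y,\varepsilon)$ is empty.*

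*Proof.* Consider the $2K$ scales $\gamma=\varepsilon^{4^i}$, $0\le i<2K$. Put $w$ in $W(Y,\varepsilon)$ if, for one of these scales, there are two nonoverlapping intervals with ends in $Y$, both longer than $\gamma$, whose weights differ by at most $16K\gamma^4$.

If the intervals have lengths $\ell,\ell'$ and midpoints $\mu,\mu'$, this condition implies

$$\left|\frac{1+w\mu}{1+w\mu'}-\frac{\ell'}{\ell}\right|\le16K\gamma^3.$$

Since $|\mu-\mu'|>\gamma$, the first fraction is monotone in $w$ with slope at least $\gamma/4$ in absolute value. The condition thus holds on a set of measure at most $128K\gamma^2$. There are at most $2K^5$ choices of a scale and two intervals, so $\operatorname{meas}W\le256K^6\varepsilon^2\le\varepsilon$.

Now let $Y'$ be given. There are fewer than $2K$ gaps between consecutive points of $Y\cup Y'$. For one of the scales, no gap has its length in $(\gamma^4,\gamma]$. Then $Y\cup Y'$ splits into clusters of diameter at most $2K\gamma^4$, separated by more than $\gamma$. As $D(Y,Y')\le\gamma$, the two patterns agree between the clusters. In each cluster, the numbers of points of $Y$ and $Y'$ therefore have the same parity.

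Since $4K\gamma^4<\gamma$, both coarsenings first delete pairs inside clusters. This leaves one point in each odd cluster and none in the others. From then on, corresponding pairs have weights that differ by at most $8K\gamma^4$. For $w\notin W(Y,\varepsilon)$, the two coarsenings delete corresponding pairs at every step. The survivors lie in the same cluster, whose diameter is at most $\varepsilon$. □

We call $[i\delta,(i+1)\delta]$ the *cell* of the index $i$.

**Corollary 4.4.** *Let $Y$, $K$ and $\varepsilon$ be as in Lemma 4.3, and let $w\notin W(Y,\varepsilon)$. Consider a run of $\mathrm{Locate}(K,\varepsilon,w)$. Suppose that at most $K/2$ indices, including $0$ and $N$, are declared irregular. Suppose also that the cell of every other index misses $Y$, and that its sign, if requested, is the value of $\chi_Y$ on that cell. Then the output is within $\varepsilon$ of $\kappa_w(Y)$.*

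*Proof.* Extend the answers to a full sequence $\sigma$, using $\chi_Y$ at the regular indices. Consecutive regular indices have the same sign, so $Y(\sigma)$ has at most $K$ points. Its pattern agrees with $\chi_Y$ on $((i-\frac12)\delta,(i+\frac12)\delta)$ whenever $i-1$ and $i$ are regular. Hence $D(Y,Y(\sigma))\le K\delta\le\varepsilon^{16^K}$. Apply Lemmas 4.2 and 4.3. □

The next result is uniform over a family and allows inexact values. We say that a run of $\mathrm{Search}_m$ with tolerance $\varepsilon$ has a *hit* if some function value obtained in it, or in its recursive calls, is at most $\varepsilon$.

**Proposition 4.5.** *For every admissible family on $[0,1]^m$ there are integers $K_1,\dots,K_m$, a number $\varepsilon_0>0$, and sets $B_m(F,\varepsilon)\subset\Theta_m$, for $F$ in the family and $0<\varepsilon\le\varepsilon_0$, with the following properties.*

1. *The sets are definable jointly in $\varepsilon$ and the parameter of $F$, and $\operatorname{meas}B_m(F,\varepsilon)\le\varepsilon$.*
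2. *Let $\varepsilon$ be a power of $1/2$, let $\theta\notin B_m(F,\varepsilon)$, and let $\tilde F$ be any function with $\sup|\tilde F-F|\le\varepsilon^{e_m}$. Then $\mathrm{Search}_m(\tilde F,\theta,\varepsilon)$ has a hit or returns a point within $\varepsilon$ of $P_m(F,\theta)$.*

*Proof.* For $m=0$, take $B_0=\emptyset$. Let $m\ge1$. The slices $F(b,\cdot)$ form an admissible family, which provides $K_1,\dots,K_{m-1}$ and $B_{m-1}$. Use the notation of Definition 3.1. For now, treat $\delta$ as a small free parameter and put $\eta=\delta^5$. Define

$$U=\{b\mid\theta'\in B_{m-1}(F(b,\cdot),\eta)\},$$

$$T=\{b\mid g(b)>0,\ g'(b)\text{ exists},\ |g'(b)/g(b)-v|\le\delta^2\}.$$

Let $\Sigma$ be the finite set consisting of $0$, $1$, the points of $Y$, the boundary points of $\{g=0\}$, and the points near which $g$ is not $C^1$.

These three sets belong to definable families. By (O3), their total number of components is at most some $K'$, independent of $F$, $\theta$ and $\delta$. Set $K_m=4K'+4$, and now fix $\tau$ and $\delta$ by (3).

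Let $B_m(F,\varepsilon)$ be the set of $\theta$ for which at least one of the following holds:

$$\operatorname{meas}U\ge\delta,\qquad \operatorname{meas}T\ge\delta,\qquad w\in W(Y,\tau),\qquad \theta''\in B_{m-1}(F(b^\circ,\cdot),\varepsilon^2).$$

These conditions are definable by (O3), since no grid occurs in them. For fixed $b$, the conditions $b\in U$ and $b\in T$ hold on sets of parameters of measure at most $\eta$ and $2\delta^2$. By Fubini's theorem and Markov's inequality, the first two conditions have measure at most $\delta^4$ and $2\delta$. The third has measure at most $\tau$, because $Y$ does not depend on $w$. The fourth has measure at most $\varepsilon^2$, because $b^\circ$ does not depend on $\theta''$. For small $\varepsilon$ the sum is at most $\varepsilon$, which proves part 1.

For part 2, suppose that the run has no hit. Then its recursive calls have none either. Declare irregular the indices $0$, $N$ and those whose cells meet $U\cup T\cup\Sigma$. Each component of these three sets is shorter than $\delta$ and meets at most two cells. Hence at most $K_m/2$ indices are irregular.

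Let $i$ be a regular index whose sign is requested. By induction and the Lipschitz property,

$$|G_j-g(j\delta)|\le2\eta,\qquad j=i,\,i+1.$$

Since $G_i>\varepsilon$, we have $g(i\delta)\ge\varepsilon/2$. Thus $g$ is positive and $C^1$ on the cell. There, $g'/g-v$ has the sign $\chi_Y$ and absolute value greater than $\delta^2$. Integration shows that

$$g((i+1)\delta)-e^{v\delta}g(i\delta)$$

has the same sign and absolute value at least $\varepsilon\delta^3/4$. The computed difference $G_{i+1}-e^{v\delta}G_i$ deviates from it by at most $8\delta^5<\varepsilon\delta^3/4$. So the answer is correct.

Corollary 4.4 gives $|\hat b-b^\circ|\le\tau$. Consequently,

$$\sup|\tilde F(\hat b,\cdot)-F(b^\circ,\cdot)|\le2\tau\le(\varepsilon^2)^{e_{m-1}}.$$

By induction, the call in Step 2 returns a point within $\varepsilon^2$ of $P_{m-1}(F(b^\circ,\cdot),\theta'')$. □

An *admissible path* is an admissible family $(F_t)_{0\le t<1}$ such that $F_t\to F_0$ uniformly as $t\downarrow0$. The tolerance of Search to errors gives a continuity property of the canonical point.

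**Lemma 4.6.** *If $(F_t)$ is an admissible path and $F_0>0$, then $P_m(F_t,\theta)\to P_m(F_0,\theta)$ as $t\downarrow0$ for almost every $\theta$.*

*Proof.* Apply Proposition 4.5 to the path, with a small $\varepsilon<\min F_0$. For small $t$, the function $\tilde F=F_0$ is an allowed approximation of both $F_0$ and $F_t$, and it produces no hit. The two canonical points are therefore within $2\varepsilon$ of each other outside a set of measure at most $2\varepsilon$. This proves convergence in measure. By (O2), the limit exists for every $\theta$, and the assertion follows. □

**Proposition 4.7.** *Let $F$ be admissible and have exactly one zero $\bar x$, with $\bar x\in(0,1)^m$. There are a rational box $Q\subset[0,1]^m$ with $\bar x$ in its interior and a nonempty open box $\Theta\subset\Theta_m$ with the following property. Let $A:[0,1]^m\to Q$ be the coordinatewise increasing affine bijection. For every admissible path with $F_0=F\circ A$,*

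$$\lim_{t\downarrow0}P_m(F_t,\theta)=A^{-1}\bar x\qquad\text{for almost every }\theta\in\Theta.$$

*In particular, $P_m(F_0,\theta)=A^{-1}\bar x$ for almost every $\theta\in\Theta$.*

*Proof.* The case $m=0$ is trivial. Write $\bar x=(\bar b,\bar y)$. Apply the induction hypothesis to $F(\bar b,\cdot)$, obtaining boxes $Q'$ and $\Theta'$. Rescale the last $m-1$ coordinates so that $Q'$ becomes the unit cube.

*Choice of the first side.* The reduced function (1) is positive for $b\ne\bar b$. The slices on either side of $\bar b$ form admissible paths ending at $F(\bar b,\cdot)$. By induction, for almost every $\theta'\in\Theta'$, we have $g(b)\to0$ as $b\to\bar b$.

Then $\log g\to-\infty$. The definable function $g'/g$ has one-sided limits at $\bar b$, and these must be $-\infty$ on the left and $+\infty$ on the right. So, for some integer $j$, the function $g$ is $C^1$ on both intervals below and satisfies

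$$g'/g\le-1\ \text{ on }(\bar b-1/j,\bar b),\qquad g'/g\ge1\ \text{ on }(\bar b,\bar b+1/j).$$

For some fixed $j$, this definable condition holds on a subset of $\Theta'$ of positive measure. By (O4), it holds on an open box $\Theta''\subset\Theta'$.

Choose a closed rational interval inside $(\bar b-1/j,\bar b+1/j)$ with $\bar b$ in its interior, and let $\ell$ be its length. Take this interval as the first side of $Q$ and rescale it to $[0,1]$. We keep the names $g$, $\bar b$ and $\bar y$. Now

$$g'/g\le-\ell\ \text{ on }(0,\bar b),\qquad g'/g\ge\ell\ \text{ on }(\bar b,1).\tag{4}$$

Put $\Theta=(0,\ell)\times(0,1)\times\Theta''\times\Theta'$.

*Convergence along a path.* Let $g_t$ and $Y_t$ be the reduced function and configuration of $F_t$. For $b\ne\bar b$, the slice $F_0(b,\cdot)$ is positive. By Lemma 4.6 and Fubini's theorem, for almost every $\theta'\in\Theta''$ we have $g_t(b)\to g(b)$ for almost every $b$. Fix such a $\theta'$, any $v\in(0,\ell)$ and any $w$.

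We claim that $D(Y_t,\{\bar b\})\to0$. The sizes of $Y_t$ and the numbers of points where $g_t$ is not $C^1$ are bounded. If the claim failed, there would thus be a sequence $t\downarrow0$ and a fixed open interval $J$, on one side of $\bar b$, on which each $g_t$ is $C^1$ and $\chi_{Y_t}=-\chi_{\{\bar b\}}$.

If $J$ lies to the left of $\bar b$, then $e^{-vb}g_t(b)$ is nondecreasing on $J$. But its almost everywhere limit is strictly decreasing by (4). If $J$ lies to the right, these functions are nonincreasing, whereas the limit is strictly increasing because $v<\ell$. Both cases are impossible, and the claim follows.

Lemma 4.3 for a single point now gives $b_t:=\kappa_w(Y_t)\to\bar b$. Hence the functions $F_t(b_t,\cdot)$ form an admissible path ending at $F_0(\bar b,\cdot)$. By induction, their canonical points tend to $\bar y$ for almost every $\theta''\in\Theta'$. Fubini's theorem completes the proof, since all exceptional sets are definable and therefore measurable. The last assertion is the case of a constant path. □

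**Lemma 4.8.** *Under Assumptions 4.1 and 4.2, there is a plan for which every round with sufficiently small tolerance $\varepsilon$ has a trial point $y$ with $H_{f^*}(y)\le2\Lambda\varepsilon$.*

*Proof.* *Choice of $A$ and $\Lambda$.* Let $S$ be the zero set of $H_{f^*}$ in $\Omega$. Consider the affine subspaces obtained by fixing some coordinates, possibly none, at rational values. Among those that meet $S$, choose one of least dimension $m$.

Its intersection with $S$ is finite. Otherwise some coordinate projection of this definable set would contain an interval, and one more coordinate could be fixed at a rational value. If $m=0$, a rational point is a solution and we are done.

If $m\ge1$, choose a closed rational box in the subspace that lies in $\Omega$ and contains exactly one point of $S$, in its relative interior. Let $A$ parametrize this box, and let the integer $\Lambda\ge1$ be a Lipschitz constant of $f\circ A$ and $h\circ A$. Shrink the box by applying Proposition 4.7 to $F_{f^*}$, and keep the notation $A$ and $F_z$. Let $\bar x$ be the zero of $F_{f^*}$ and let $\Theta$ be the resulting box of parameters.

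*Choice of $K_1,\dots,K_m$ and $\theta$.* Apply Proposition 4.5 to the admissible family $F_z$, $|z-f^*|\le1$. Put

$$G(z)=F_z(P_m(F_z,\theta)),\qquad U_\delta=\{z\mid\theta\in B_m(F_z,\delta^5)\}.$$

Almost every $\theta\in\Theta$ has these properties:

* (a) $P_m(F_{f^*},\theta)=\bar x$, and $G(z)\to0$ as $z\to f^*$;
* (b) $\theta\notin B_m(F_{f^*},\varepsilon)$ for all small $\varepsilon$;
* (c) $\operatorname{meas}U_\delta<\delta^2$ for all small $\delta$.

Property (a) follows from Proposition 4.7. If (b) fails, o-minimality implies that $\theta\in B_m(F_{f^*},\varepsilon)$ for all small $\varepsilon$. Such $\theta$ form a null set by Fatou's lemma. The same argument proves (c), since $\operatorname{meas}U_\delta\ge\delta^2$ holds on a set of parameters of measure at most $2\delta^3$.

The three properties are definable. By (O4), some rational $\theta\in\Theta$ has all of them. Fix it.

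*Choice of $z_0$, $\lambda$ and $K_0$.* We have $G>0$ to the left of $f^*$. Immediately to the right, $G$ is positive or identically zero. Arguing as for (4), we find a rational interval $[z_0,z_0+\lambda]$, with $\lambda\le1$ and $f^*$ in its interior, on which $G$ is $C^1$ except at $f^*$ and

$$G'\le-G\ \text{ for }z<f^*,\qquad G'\ge G\ \text{ for }z>f^*.\tag{5}$$

In Step 1 of Procedure 3.4, declare irregular the indices $0$, $N$ and those $i$ for which $[z_i,z_{i+1}]$ meets $U_\delta\cup\{f^*\}$. By (c) and (O3), their number is bounded for small $\delta$. Let $K_0$ be twice this bound.

*The level.* Consider a round with small $\varepsilon$. Suppose that Step 1 meets a value $F_z(x)\le\delta^2$ with $z\le f^*$. Then $F_{f^*}(x)\le\delta^2\le\varepsilon$, and we are done. Assume that this does not happen, and let $i$ be a regular index whose sign is requested.

If a value at most $\delta^2$ is met while computing this sign, then $z_i>f^*$, and the answer $1$ is correct. Otherwise Proposition 4.5 gives $|G_j-G(z_j)|\le\delta^5$ for $j=i,i+1$. Both values $G(z_j)$ are then at least $\delta^2/2$. By (5), the difference $G(z_{i+1})-G(z_i)$ has the sign of $z_i-f^*$ and absolute value at least $\lambda\delta^3/2>2\delta^5$. The answer is again correct.

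Corollary 4.4, with $Y=\{(f^*-z_0)/\lambda\}$, gives $|\hat z-f^*|\le\varepsilon^{e_m}$. This also holds trivially if $f^*$ is known.

*The point.* We now have $\sup|F_{\hat z}-F_{f^*}|\le\varepsilon^{e_m}$. By (a), (b) and Proposition 4.5, the search in Step 2 has a hit or returns a point within $\varepsilon$ of $\bar x$. In both cases a point with $F_{f^*}\le2\varepsilon$ is evaluated. □

**Theorem 4.9.** *Under Assumptions 4.1 and 4.2, there is a constant $C$, depending on the problem, such that for every $\varepsilon\in(0,1/2)$ one of the first $C\log^{n+1}(1/\varepsilon)$ trial points of Algorithm 3.5 satisfies*

$$f(y)\le f^*+\varepsilon,\qquad h(y)\le\varepsilon.$$

*In particular, for problem (P) there is $c>0$ such that*

$$f(x^k)-f^*\le\exp\big(-c\,k^{1/(n+1)}\big)\qquad\text{for all large }k.$$

*If $f^*$ is known, both statements hold with $n$ in place of $n+1$.*

*Proof.* Let $\pi_j$ be the plan of Lemma 4.8. Its tolerances are $\varepsilon_r=2^{-2^r}$. The first round to which the lemma applies and for which $2\Lambda\varepsilon_r\le\varepsilon$ has $2^r=O(\log(1/\varepsilon))$. The rounds up to this one use $O(2^{r(n+1)})$ trial points in total, or $O(2^{rn})$ if $f^*$ is known. Algorithm 3.5 reaches the $i$th trial point of $\pi_j$ by iteration $2^ji$. This proves the first statement. The second follows because $f(x^k)\le\min_{i\le k}f(y^i)$. □

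**Corollary 4.10.** *Let $\Phi:\mathbb R^n\to\mathbb R^p$ be Lipschitz continuous and definable in an o-minimal structure near one of its zeros. Then a point with $\|\Phi(x)\|\le\varepsilon$ is found with $O(\log^n(1/\varepsilon))$ evaluations, where the constant depends on $\Phi$.*

*Proof.* Take $f=\|\Phi\|$ and $f^*=0$. □

**Remark 4.1.** The plans with $m=0$ evaluate every rational point. Thus, for (P) with any continuous $f$, the values $f(x^k)$ decrease to $\inf f$ and every accumulation point is a global minimizer. Tameness is needed only for the rate.

## 5 A Lower Bound

We show that the exponent in Theorem 4.9 cannot be replaced by a number below one, even if subgradients and $f^*$ are available. The proof is an adversary argument of the kind used in asymptotic complexity [21]. To keep the limit function tame, we use rapidly convergent series as in [18], together with two published results.

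* Let $M_j=j!\,m_j$, where $m_0=1$ and the ratios $m_{j+1}/m_j\ge1$ are nondecreasing. Suppose that $\sum_jM_j/M_{j+1}=\infty$. If $\varphi$ is smooth on $(-2,2)$ and $|\varphi^{(j)}|\le M_j$ for all $j$, then its restriction to $[-1,1]$ is definable in an o-minimal structure [18].
* Every o-minimal structure is contained in one in which the exponential function is definable [19].

**Theorem 5.1.** *Consider any deterministic method on $\mathbb R$ that receives a value and a Clarke subgradient at each trial point $y^k$. There are $a\in\mathbb R$ and a Lipschitz function $f$, definable in an o-minimal structure, such that $\frac23|x-a|\le f(x)\le2|x-a|$ and*

$$\min_{i\le k}f(y^i)\ge\exp(-k\log^2k)\qquad\text{for infinitely many }k.$$

*Proof.* Let $\|\varphi\|_r$ be the largest supremum norm on $[-2,2]$ of the derivatives of orders $0,\dots,r$. Put $s(z)=1/(1-\log z)$. For $a\in\mathbb R$ and smooth $\varphi$ with $\|\varphi\|_1\le1/4$, define

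$$E(0)=a,\qquad E(z)=a+z\varphi(s(z))\ \text{ for }0<z\le1,\qquad E(z)=0\ \text{ for }z>1.$$

We use only pairs $(a,\varphi)$ with $E(1)=E'(1)=0$. On $(0,1]$ we have $E'=\varphi+s^2\varphi'$, so $|E'|\le1/2$. The relations $f(E(z)\pm z)=z$, $z\ge0$, therefore define a Lipschitz function with the stated growth, which is $C^1$ except at $a$. The value and derivative at a point with $f=z>0$ are preserved as long as $E(z)$ and $E'(z)$ are.

*One answer.* Start with $a=0$ and $\varphi=0$, and fix for now an order $r\ge1$. Before the $k$th answer, let $\zeta$ be the minimum of $1$ and the earlier values, and put $u_k=1-\log\zeta$. Fix a smooth function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$\psi(s)=-e^{1/s-1}\,\vartheta(1/s-u_k)\ \text{ for }s>0,\qquad \psi(s)=0\ \text{ for }s\le0.$$

Then $1+z\psi(s(z))=0$ on $[\zeta,1]$, and $\|\psi\|_r<C_ru_k^{2r}e^{u_k}$ for a constant $C_r\ge1$.

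By polynomial approximation in $C^r$ and a small Hermite correction, there is a polynomial $\psi_k$ with the same bound such that $1+z\psi_k(s(z))$ and its derivative vanish at $z=1$ and at all earlier values below $1$. Put

$$d_k=\big(8k^2C_ru_k^{2r}e^{u_k}\big)^{-1}.$$

If $|y^k-a|<d_k/2$, replace $(a,\varphi)$ by $(a+d_k,\varphi+d_k\psi_k)$. Then answer according to the current function.

All earlier answers are preserved, and $\|\varphi\|_1\le\sum_k1/(8k^2)<1/4$. Moreover, $f(y^k)\ge d_k/3$, so

$$u_{k+1}\le u_k+2r\log u_k+2\log k+C_r'.$$

While $r$ is fixed, this gives first $u_k=O(k^2)$ and then $u_k=O(k\log k)$. After finitely many answers we thus have $u_{k+1}\le k\log^2k$, which implies the required inequality for this $k$.

*Tameness of the limit.* We proceed in stages with orders $1=r_1<r_2<\cdots$, ending each stage as soon as $u_{k+1}\le k\log^2k$. Let $q_i$ be the polynomial added to $\varphi$ in stage $i$, and let $\omega_i$ be the sum of $1/(8k^2)$ over that stage. Then $\|q_i\|_{r_i}\le\omega_i$.

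Put $r_0=0$ and $\mu_0=1$. After stage $i$, choose $\mu_i\ge\mu_{i-1}$ with $\|q_i\|_j\le\omega_i\mu_i$ for all $j$. This is possible because $q_i$ is a polynomial. Then choose $r_{i+1}$ so large that

$$\sum_{r_i\le j<r_{i+1}}\frac1{(j+1)\mu_i}\ge1.$$

Define $m_0=1$ and $m_{j+1}/m_j=\mu_i$ for $r_i\le j<r_{i+1}$. Then $\sum_jM_j/M_{j+1}=\infty$, and $\|q_i\|_j\le\omega_im_j$ for all $i$ and $j$. The limit $\varphi=\sum_iq_i$ is therefore smooth and satisfies $\|\varphi\|_j\le M_j$.

The numbers $a$ converge as well. The limit function $f$ agrees with every answer given, and it is definable in an o-minimal structure by the two quoted results. □

Adding $|x_2|+\dots+|x_n|$ gives the same bound in every dimension.

**Remark 5.1.** Lipschitz continuity cannot be weakened to continuity in Theorem 4.9. Compose the function of Theorem 5.1 with the known increasing map $t\mapsto1/\log(e+1/t)$, extended by $0$ at $0$. The result is continuous and tame, and its values carry the same information. The error is then at least of order $1/(k\log^2k)$ for infinitely many $k$.

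**Remark 5.2.** Nor can tameness be replaced by smoothness. Start with a smooth convex function on $\mathbb R$ whose minimizers form a nondegenerate compact interval. At stage $i$, run the method for a large number $k$ of steps. The current interval of minimizers has a subinterval of length of order $1/k$ without trial points. Subtract there a smooth bump with a flat top of height $k^{-i-1}$. For large $k$, its $C^i$ norm is below $2^{-i}$ and its height exceeds $\exp(-\log^2k)$. The limit function is smooth, and the error is at least $\exp(-\log^2k)$ for infinitely many $k$.

## 6 Conclusions

One deterministic method, using only function values, minimizes every tame locally Lipschitz function that attains its minimum at a cost polylogarithmic in $1/\varepsilon$. No convexity, growth condition, active manifold or series expansion is involved. The proof rests on a definable choice of a sign change that can be computed without finding all sign changes.

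The bound is asymptotic, and it controls function values and constraint violation, not the distance to a solution. The best possible exponent of $\log(1/\varepsilon)$ lies between $1$ and $n+1$. We do not know whether it must grow with $n$, or whether the linear rate of convex cutting plane methods can be attained on the whole class.
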